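# Edge-of-Stability Convergence of the Minimalist Example from a One-Step Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Wang, Wang, Zhou and Ge (2023) studied gradient descent on $\frac14(1-x^2y^2)^2$ with a small step size $\eta$. They proved that, from an explicit local region, it converges to a minimum whose sharpness is slightly below $2/\eta$. Their argument follows the two-step dynamics through six regions of the plane. We give a short, self-contained proof for the same step sizes and initializations. We measure the oscillation by the derivative of the loss with respect to $xy$. In this coordinate one potential satisfies one inequality at every step, and that inequality both confines the trajectory and locates its limit. The proof also gives a narrower final interval and the limiting sharpness $2/\eta-\eta/2+O(\eta^2\sqrt{\log(1/\eta)})$. Our iteration bound makes explicit a factor $\eta^{-2}$ in front of $\log(1/\epsilon)$. The original statement omits this factor, and we show that it is necessary.

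## 1 Introduction

On a quadratic objective, gradient descent (GD) with step size $\eta$ is unstable when the sharpness, the top eigenvalue of the Hessian, exceeds $2/\eta$. Cohen et al. (2021) found that neural networks commonly train with sharpness close to this threshold, a regime known as the edge of stability (EoS).

Zhu et al. (2023) isolated this behavior in the objective $\mathcal L(x,y)=\frac14(1-x^2y^2)^2$. For a fixed small step size, a whole region of initializations ends at sharpness just under $2/\eta$ (*sharpness concentration*). For a suitable fixed initialization, the same happens for a whole interval of step sizes (*sharpness adaptivity*). Their explanation is simple: the trajectory is attracted to a parabola and slides to its tip. Their proof is much longer than this explanation, because different terms of the two-step update dominate in different parts of the plane. In this paper we show that the case distinction can be avoided.

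### 1.1 Our Results

We reprove the main theorem of Zhu et al. under its original hypotheses.

**Theorem 1.1 (Sharpness Concentration, Informal).** *Let $\eta$ be sufficiently small. Start GD in the local region of Zhu et al., which lies near but not on the curve of minima, on the sharp side of the threshold. Then GD converges to a global minimum with sharpness in $(\frac2\eta-\frac35\eta,\ \frac2\eta-\frac25\eta)$.*

The original interval is $(\frac2\eta-\frac{20}3\eta,\frac2\eta)$. The formal statement, with an iteration bound, is Theorem 3.1. The original iteration bound needs a correction in its dependence on the accuracy, which we explain after that theorem. Sharpness adaptivity and the asymptotics of the limit follow as corollaries.

The proof has two ingredients.

1. We measure the oscillation by $w=((xy)^3-xy)^2$. This removes the asymmetry between even and odd steps to the order we need, so we never compose the update with itself.
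2. We compare the distance from the parabola with a tolerance that shrinks near the tip. The difference $V$ satisfies $V_{t+1}\le(1-3w_t)V_t$ everywhere in the region.

Apart from these, we use only the expansion of a cubic polynomial and elementary inequalities.

### 1.2 Related Works

The model, the theorem, the parabola and the idea of controlling the residual from that parabola are due to Zhu et al. (2023). Their proof approximates the one-step and two-step updates. It then uses two phases and six further lemmas to move the trajectory through six regions. We do not treat their extension to vector factorization.

The closest later work is Gan (2026a), who studies a general class of objectives $l(xy)$. For our loss, his theorem gives the limiting sharpness $2/\eta-\eta/2+O(\eta^{5/3})$, so the constant $\frac12$ is not new. It was also predicted by the ODE approximation of Zhu et al. Gan's proof constructs the branches of period-two orbits and follows two-step updates through three phases. His theorem assumes that the initial sharpness exceeds the threshold by a fixed fraction, whereas Zhu et al. allow a fraction of order $\eta^{7/4}$. Gan (2026a,b) also gives shorter qualitative convergence arguments, which do not locate the limit at this precision.

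Ahn et al. (2023) and Song and Yun (2023) bound the limiting sharpness for convex, even, Lipschitz $l$. They too show that the trajectory tracks a curve. For even $l$ the two sides of the oscillation are already symmetric, which is not the case here.

Several of our tools are known. Removing the quadratic term at a period-doubling bifurcation by a change of variable is classical (Kuznetsov, 1998), and MacDonald et al. (2025) use such normal forms for GD. The gradient reverses sign along a period-two orbit, a fact used by Gan (2026a); see also Chen and Bruna (2023). The exact update of $x^2-y^2$ is standard in this literature, and its monotonicity is closely related to the decreasing gradient flow solution sharpness of Kreisler et al. (2023). Our contribution is to use the gradient itself as the change of variable, together with the potential $V$. The proofs rely on none of these papers.

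## 2 Preliminaries and Notations

### 2.1 Gradient Descent on the Degree-4 Model

Primes denote the next iterate. With $d\triangleq xy$ and $g\triangleq d^3-d$, GD on $\mathcal L$ is

$$x'=x-\eta gy,\qquad y'=y-\eta gx. \tag{1}$$

We work in the domain $x>y>0$. At a minimum $xy=1$ the Hessian is $2(y,x)^\top(y,x)$, so the sharpness is $\lambda=2(x^2+y^2)$. We write

$$\kappa\triangleq\sqrt\eta,\qquad h\triangleq\eta^2=\kappa^4,\qquad \rho\triangleq\sqrt{1-4h}.$$

All constants hidden in our $O(\cdot)$ bounds are absolute.

### 2.2 Two Reparameterizations

The minimum with sharpness exactly $2/\eta$ has first coordinate $\breve x=\kappa^{-1}\sqrt{(1+\rho)/2}$. Zhu et al. measure the offset from it by

$$a\triangleq\sqrt{x^2-y^2}-(\eta^{-2}-4)^{1/4},\qquad b\triangleq xy-1.$$

We state the theorem in these coordinates and prove it in the coordinates

$$u\triangleq\eta(x^2-y^2)-\rho,\qquad w\triangleq g^2.$$

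Since $(\eta^{-2}-4)^{1/4}=\sqrt\rho/\kappa$ and $g=b(1+b)(2+b)$, they are related by

$$\kappa a=\sqrt{\rho+u}-\sqrt\rho,\qquad\text{and}\qquad b^2\le w\le9b^2\ \text{ if }|b|\le\tfrac14. \tag{2}$$

## 3 One-Step Dynamics of the Degree-4 Model

We first describe the mechanism informally and then state the results. Complete proofs are in Appendix A.

### 3.1 Approximating the 1-Step Update

Up to errors bounded in Lemma 1, one step of GD is

$$u'\approx u-hw,\qquad w'\approx w(1+4u-4w).$$

Define the residual

$$r\triangleq w-u-\tfrac h4.$$

As $u\approx2\kappa a$ and $w\approx4b^2$, the line $r=0$ corresponds to the parabola $b^2=\frac12a\kappa+\frac1{16}\kappa^4$ of Zhu et al. Subtracting the two updates gives

$$r'\approx(1-4w)r.$$

Thus the same quantity $w$ drives the decrease of $u$ and the contraction of $r$. While $u$ falls by $\Delta$, the residual shrinks by a factor of about $\exp(-4\Delta/h)$, however many steps this takes. When the oscillation dies out we have $w=0$ and $r\approx0$, so $u\approx-h/4$.

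### 3.2 Convergence on the Edge of Stability

In the following statements, $K_0$ is a sufficiently large absolute constant and $K\ge K_0$ is arbitrary.

**Theorem 3.1 (Sharpness Concentration).** *Suppose that*

$$\kappa<\tfrac1{2000\sqrt2}K^{-1},\qquad a_0\in\left(12\kappa^{5/2},\ \tfrac14K^{-2}\kappa^{-1}\right),\qquad 0<|b_0|<K^{-1}.$$

*Then GD with step size $\kappa^2$ converges to a global minimum. For every $\epsilon\in(0,1)$ there is*

$$T=O\!\left(\kappa^{-4}\log\kappa^{-1}+\kappa^{-4}\log\epsilon^{-1}+\kappa^{-7/2}\log|b_0|^{-1}\right)$$

*such that, for all $t>T$,*

$$|b_t|<\epsilon\qquad\text{and}\qquad a_t\in\left(-\tfrac17\kappa^3,-\tfrac19\kappa^3\right)\subset\left(-\tfrac53\kappa^3,-\tfrac1{10}\kappa^3\right).$$

The hypotheses and the larger interval are those of Zhu et al. (2023, Theorem 3.1). Their iteration bound is printed as
$$O(K^{-2}\kappa^{-15/2}+\log\epsilon^{-1}+\kappa^{-7/2}\log|b_0|^{-1}).$$
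Our first term is smaller, because $\kappa<K^{-1}$, and the third terms agree. Their second term can hold only with a coefficient that depends on $\kappa$. Appendix A.5 shows that on every trajectory covered by the theorem, this coefficient must be at least $\frac12\kappa^{-4}$ as $\epsilon\to0$. Ours therefore has the best possible order.

**Corollary 3.1 (Sharpness Concentration in $(x,y)$).** *Suppose that $\eta<K^{-2}/8000000$, that $0<|x_0y_0-1|<K^{-1}$, and that*
$$x_0\in\left(\breve x+13\eta^{5/4},\ \breve x+\tfrac15K^{-2}\eta^{-1/2}\right).$$
*Then GD converges to a global minimum with sharpness $\lambda\in(\frac2\eta-\frac35\eta,\frac2\eta-\frac25\eta)$.*

**Corollary 3.2 (Sharpness Adaptivity).** *Suppose that $0<\alpha<\frac1{2000\sqrt2}K^{-1}$, that $0<|x_0y_0-1|<K^{-1}$, and that*
$$\alpha x_0\in\left(1+\tfrac1{15}K^{-2},\ 1+\tfrac16K^{-2}\right).$$
*Then the conclusion of Corollary 3.1 holds for every $\eta\in((1-\frac1{10}K^{-2})\alpha^2,\alpha^2)$.*

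**Corollary 3.3 (Limiting Sharpness).** *Under the hypotheses of any of the three preceding statements, the limiting sharpness is*
$$\lambda=\frac2\eta-\frac\eta2+O\!\left(\eta^2\sqrt{\log\eta^{-1}}\right).$$

The proof proceeds as follows. Lemma 1 bounds the errors in Section 3.1. Lemma 2 absorbs them into the potential $V=|r|-\theta(|u|+h)$, where $\theta$ is of order $1/K$. Lemma 3 iterates the resulting inequality. It shows that the trajectory tracks the line $r=0$, and hence, because $w\ge0$, that $u$ cannot fall much below $-h/4$. Proposition 4 then counts the steps.

## 4 Discussion and Conclusion

The potential removes the need for regions in two ways. First, we measure progress by $\sum_t w_t$, so large and small oscillations obey the same estimate. Second, the tolerance $\theta(|u|+h)$ scales like the approximation error. It is loose far from the threshold and of order $\theta h$ at the end, where precision is needed.

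Like the original theorem, our result is local and requires a small step size. It says nothing about the chaotic trajectories that Zhu et al. observe farther from the EoS minimum.

## A Complete Proofs

Throughout, $K\ge K_0$ and $h\le K^{-2}$. Put $\delta\triangleq4/K$ and

$$\mathbb B\triangleq\{(x,y):\ x>y>0,\ |u|\le\delta,\ |b|\le\delta\}.$$

### A.1 The 1-Step Update and the Potential

**Lemma 1.** *If $(x,y)\in\mathbb B$, then $x'>y'>0$ and $|b'|\le\frac14$. Moreover, with $N\triangleq|u|+w+h$,*

$$u'=u-hw\,(1+O(\delta)),\qquad w'=w\,\bigl(1+4u-4w+O(\delta N)\bigr).$$

*Proof.* By (1), $x'\pm y'=(1\mp\eta g)(x\pm y)$. Multiplying these two identities gives $u'=u-hw(\rho+u)$, which proves the first formula.

Let $s\triangleq\eta(x^2+y^2)$. Then
$$s^2=(\rho+u)^2+4hd^2=(1+u)^2+4h(d^2-1)-2(1-\rho)u.$$
Since $1-\rho=O(h)$, this gives

$$s=1+u+O\bigl(h(|b|+|u|)\bigr). \tag{3}$$

Multiplying the two equations in (1) gives

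$$d'=d-mg,\qquad\text{where } m\triangleq s-hgd=1+u+O(\delta h).$$

As $g=O(\delta)$, we get $b'=O(\delta)$, so $|b'|\le\frac14$. Also $x'\pm y'>0$ and $x'y'>0$, so $x'>y'>0$.

Expanding the cubic $g'=(d-mg)^3-(d-mg)$ gives the exact identity

$$g'=-gP(m),\qquad P(m)\triangleq-1+(3d^2-1)m-3dg\,m^2+g^2m^3.$$

Put $z\triangleq d^2-1=O(\delta)$, so that $dg=(1+z)z$ and $w=(1+z)z^2$. At $m=1$ the terms linear in $z$ cancel:

$$P(1)=1+3z-3(1+z)z+(1+z)z^2=1-2w+3z^3=1-2w+O(\delta w).$$

The derivative of $P$ is $2+O(\delta)$ on $[0,2]$. Hence $P(m)=1+2u-2w+O(\delta N)$. Squaring, and using $N=O(\delta)$, proves the second formula. ∎

Since $4u-4w+h=-4r$, subtracting the two formulas gives $r'=(1-4w)r+O(\delta wN)$. Also $N\le|r|+2(|u|+h)$. So there is an absolute constant $C\ge4$ such that, with $\theta\triangleq C/K$, the following hold on $\mathbb B$:

$$\tfrac12hw\le u-u'\le2hw, \tag{4}$$

$$|w'-w(1+4u-4w)|\le\theta w\,(|u|+w+h), \tag{5}$$

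$$|r'-(1-4w)r|\le\theta w\,(|r|+|u|+h). \tag{6}$$

We take $K_0\ge200C$. Then $\delta\le\theta\le\frac1{200}$, and $w\le9\delta^2<10^{-3}$ on $\mathbb B$.

**Lemma 2 (Potential).** *Let $V\triangleq|r|-\theta(|u|+h)$. At every point of $\mathbb B$,*

$$V'\le(1-3w)\,V.$$

*Proof.* By (6) and (4) respectively,

$$|r'|\le(1-3w)|r|+\theta w(|u|+h),\qquad |u'|+h\ge|u|+h-2hw\ge(1-2w)(|u|+h).$$

Subtract $\theta$ times the second inequality from the first. ∎

### A.2 Convergence in the $(u,w)$-Parameterization

**Condition A.1.** We have $x_0>y_0>0$ and

$$h\le K^{-2},\qquad 2h\log h^{-1}\le u_0\le K^{-2},\qquad 0<|b_0|\le K^{-1}.$$

Write $S_t\triangleq\sum_{i<t}w_i$.

**Lemma 3 (Tracking).** *Under Condition A.1, the sequence $u_t$ is decreasing. Every iterate lies in $\mathbb B$ and satisfies $w_t>0$ and $u_t\ge-(\frac14+3\theta)h$. Moreover,*

$$|r_t|\le\theta(|u_t|+2h)\qquad\text{whenever }u_t\le u_0/2. \tag{7}$$

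*Proof.* The claims hold at time $0$. Suppose they hold before time $t$. Then $w_t>0$ by (5), and $u_t<u_{t-1}$ by (4).

By (2), $V_0\le|r_0|\le\max(w_0,u_0+h/4)\le9K^{-2}$. By (4), $S_t\ge(u_0-u_t)/(2h)$. Lemma 2 therefore gives

$$V_t\le9K^{-2}\exp(-3S_t)\le9K^{-2}\exp\!\left(-\frac{u_0-u_t}{h}\right). \tag{8}$$

If $u_t\le u_0/2$, the right side is at most $9K^{-2}h\le\theta h$. This proves (7).

If $u_t<0$, then $w_t\ge0$ and (7) give $|u_t|-\frac h4\le r_t\le\theta(|u_t|+2h)$, so $|u_t|\le(\frac14+3\theta)h$. In particular, $|u_t|\le K^{-2}\le\delta$ whatever the sign of $u_t$.

Finally, (8) gives

$$w_t\le V_t+\theta(|u_t|+h)+u_t+\tfrac h4\le11K^{-2}\le\delta^2.$$

By Lemma 1, $x_t>y_t>0$ and $|b_t|\le\frac14$. So (2) gives $|b_t|\le\delta$, and iterate $t$ lies in $\mathbb B$. ∎

**Proposition 4.** *Under Condition A.1, GD converges to a global minimum. There is a time*
$$t_2=O\bigl(u_0^{-1}\log|b_0|^{-1}+h^{-1}\log h^{-1}\bigr)$$
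*such that, for all $t\ge t_2$,*

$$\left|u_t+\tfrac h4\right|\le5\theta h,\qquad |b_t|\le\exp\!\left(-\tfrac h4(t-t_2)\right).$$

*Proof.* **Time until (7) applies.** While $u_i>u_0/2\ge h$, inequality (5) gives

$$\frac{w_{i+1}}{w_i}\ge1+3u_i-5w_i\ge\left(1+\tfrac32u_0\right)(1-5w_i)\ge\exp(u_0-6w_i).$$

By (4) and Lemma 3, $S_t\le2(u_0-u_t)/h\le4u_0/h$ for all $t$. So if $u_i>u_0/2$ for all $i<t$, then

$$1\ge w_t\ge b_0^2\exp(u_0t-24u_0/h).$$

Hence $u_{t_1}\le u_0/2$ for some $t_1\le2u_0^{-1}\log|b_0|^{-1}+24/h$, and (7) holds from then on.

**Decrease of $u$.** Let $p_t\triangleq u_t+\frac h4$. If $t\ge t_1$ and $p_t>5\theta h$, then (7) gives

$$w_t=p_t+r_t\ge p_t-\theta\left(p_t+\tfrac94h\right)\ge\tfrac12p_t,$$

so $p_{t+1}\le(1-\frac h4)p_t$ by (4). The sequence $p_t$ is decreasing, and $p_{t_1}\le2K^{-2}\le5\theta$. Therefore $p_t\le5\theta h$ for all
$$t\ge t_2\triangleq t_1+\lceil4h^{-1}\log h^{-1}\rceil.$$
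Lemma 3 gives the lower bound $p_t\ge-3\theta h$.

**Decay of $w$.** For $t\ge t_2$ we have $-h\le u_t\le-0.225h$. So (5) gives

$$w_{t+1}\le(1-0.9h+2\theta h)\,w_t\le\left(1-\tfrac h2\right)w_t.$$

The bound on $b_t$ follows from $b_t^2\le w_t$ and $w_{t_2}\le1$. Thus $x_ty_t\to1$. Since $u_t$ is monotone and bounded, $x_t^2-y_t^2$ also converges. As $x_t,y_t>0$, the iterates converge to a global minimum. ∎

### A.3 Proof of Theorem 3.1

By (2), $u_0=\kappa a_0(2\sqrt\rho+\kappa a_0)$, which lies between $\kappa a_0$ and $3\kappa a_0$. Hence

$$12\kappa^{7/2}\le u_0\le K^{-2}. \tag{9}$$

For $\kappa\le\frac1{100}$ we have $\sqrt\kappa\log\kappa^{-1}\le\frac12$. So (9) implies

$$u_0\ge24\kappa^4\log\kappa^{-1}=6h\log h^{-1}, \tag{10}$$

and Condition A.1 holds.

Apply Proposition 4 and set $T\triangleq t_2+4h^{-1}\log\epsilon^{-1}$. By (9), $T$ has the stated order. For $t>T$ we have $|b_t|<\epsilon$ and $u_t/h\in[-0.275,-0.225]$. By (2),

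$$\frac{a_t}{\kappa^3}=\left(\tfrac12+O(h)\right)\frac{u_t}h\in\left(-\tfrac17,-\tfrac19\right).\qquad\blacksquare$$

### A.4 Proofs of the Corollaries

*Proof of Corollaries 3.1 and 3.2.* In both cases $\kappa<\frac1{2000\sqrt2}K^{-1}$ and $\eta x_0^2\ge\frac12$. Hence $\eta y_0^2=hd_0^2/(\eta x_0^2)=O(h)$, so $x_0>y_0>0$ and

$$u_0=\eta x_0^2-1+O(h).$$

Write $k\triangleq K^{-2}$. In Corollary 3.1, we have $1-O(h)\le\kappa\breve x\le1$, and therefore

$$1+13\kappa^{7/2}-O(h)\le\kappa x_0\le1+\tfrac k5.$$

In Corollary 3.2,

$$1+\tfrac k{40}\le\left(1-\tfrac k{10}\right)\left(1+\tfrac k{15}\right)^2\le\eta x_0^2\le\left(1+\tfrac k6\right)^2.$$

Since $h=\kappa^4$ and $\kappa^2\le k$, either display implies (9) when $K_0$ is large. So (10) holds and Proposition 4 applies. It gives $u_\infty\triangleq\lim u_t\in[-0.275h,-0.225h]$. By (3) with $b=0$,

$$\lambda=\frac{2s_\infty}\eta=\frac2\eta+\frac{2u_\infty}\eta+O(\eta^3). \tag{11}$$

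The middle term lies in $[-0.55\eta,-0.45\eta]$, which proves both corollaries. ∎

*Proof of Corollary 3.3.* We restart the trajectory with a larger value of $K$. Put $\ell\triangleq h\log h^{-1}$. In all three settings, (9) and (10) give $6\ell\le u_0\le K^{-2}$.

Let $t$ be the first time with $u_t\le3\ell$. By (4), $u_t\ge3\ell-h\ge2\ell$. By Lemma 3,

$$0<b_t^2\le w_t\le u_t+\tfrac h4+\theta(u_t+2h)\le4\ell.$$

So iterate $t$ satisfies Condition A.1 with $K$ replaced by $(4\ell)^{-1/2}\ge K$. Proposition 4 now gives $|u_\infty+\frac h4|\le10Ch\sqrt\ell$. Substituting this into (11) proves the claim. ∎

### A.5 The Coefficient of $\log\epsilon^{-1}$

Fix a trajectory covered by Theorem 3.1. We have shown that $w_t>0$, that $w_t\to0$, and that $u_t\in[-0.275h,0]$ for large $t$. By (5), $w_{t+1}\ge(1-2h)w_t$ for large $t$.

By (2), there is then a constant $c>0$, depending on the trajectory, such that $|b_t|\ge c\exp(-2ht)$ for all $t$. If $|b_t|<\epsilon$ for all $t>T(\epsilon)$, it follows that

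$$\liminf_{\epsilon\to0}\frac{T(\epsilon)}{\log\epsilon^{-1}}\ge\frac1{2h}=\frac12\kappa^{-4}.$$

The factor $\kappa^{-4}$ in the second term of Theorem 3.1 is therefore necessary. ∎
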